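\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{\sc Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\E}{{\sf E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf Shapley Curves in Every Dimension: A Minimax Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately Shapley curves, the population version of local Shapley values, can be estimated from $n$ observations on $d$ covariates. The regression function has smoothness $\beta$. The design density is unknown, bounded above and below, and has smoothness $\gamma$. With H\"older smoothness measured in mean square over coordinate lines, the minimax integrated squared error is
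\[
\kappa^{-2}\left\{n^{-2\beta/(2\beta+d)}+n^{-2\gamma/(2\gamma+d-1)}\right\},
\]
up to constants that depend on neither $n$ nor $d$. Here $\kappa=d$ if $d\le\log n$, and $\kappa\asymp1+\log n/\log(ed/\log n)$ otherwise. Thus, without sparsity or additivity, Shapley curves are consistently estimable exactly when $d=n^{o(1)}$, whereas the regression function requires $d=o(\log n)$. We also characterize when the error of a Shapley curve reduces to that of the full regression, and we prove asymptotic normality with an unknown density and a growing dimension.
\end{abstract}

\section{Introduction}

Flexible regression methods predict well, but they do not reveal which variables drive a prediction. Since the work of \citet{LL}, a standard remedy has been the value of \citet{Shapley}. Each variable is credited with the change it produces in the conditional mean, averaged over the orders in which the variables could be revealed. Applied to the true distribution of the data, this gives one function of the covariates per variable, its \emph{Shapley curve}.

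Much of the theory of Shapley values concerns their computation for a given model. Sampling error has mostly been studied for global importance measures \citep{WF,Benard,Gnasso}. For such a measure, \citet{KS} obtain matching minimax bounds with binary labels and a known input distribution. The work closest to ours is that of \citet{MKH}, who introduce Shapley curves. They take $d$ fixed and assume two continuous derivatives for both the regression function and the design density. They prove the rate $n^{-4/(4+d)}$ and pointwise normality for a component-based estimator, and for an integration-based estimator with known conditional densities. Optimality is inferred there from the regression bound of \citet{Stone}. More recently, \citet{WSS} bound the excess risk of an orthogonal learner for the marginal version of the curve. Both sets of guarantees for the curve rest on a good estimate of the regression function. Under smoothness alone, no such estimate exists once $d$ is of order $\log n$.

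Our aim is to find the minimax risk of Shapley curves as a function of both $n$ and $d$. It is governed by an \emph{effective interaction order} $\kappa$, essentially the largest $k\le d$ with $(ed/k)^k\le n$. Table~\ref{tab} shows the outcome for two derivatives. At a fixed small error level, the regression function needs a sample that is exponential in $d$, while all Shapley curves together need one that is polynomial in $d$.

\begin{table}[ht]
\centering
\caption{Minimax integrated squared error for $\beta=\gamma=2$, up to constants free of $n$ and $d$, under the conditions of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{llll}
\toprule
Target & $d\le\log n$ & $d>\log n$ & Consistency if and only if\\
\midrule
Regression function & $n^{-4/(4+d)}$ & $1$ & $d=o(\log n)$\\
One Shapley curve & $d^{-2}n^{-4/(4+d)}$ & $\kappa^{-2}$ & $d=n^{o(1)}$\\
All curves, errors summed & $d^{-1}n^{-4/(4+d)}$ & $\kappa^{-1}$ & $d=n^{o(1)}$\\
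\bottomrule
\end{tabular}
\end{table}

The paper makes two contributions. The first is Theorem~\ref{thm:main}, which gives matching upper and lower bounds for arbitrary degrees of smoothness. Even for fixed $d$ it reveals a threshold: the regression rate is attainable exactly when $\gamma\ge\beta(d-1)/d$. The second concerns inference. The limit theorem of \citet{MKH} for their component-based estimator replaces the error of the Shapley curve by $1/d$ times the error of the full regression. Theorem~\ref{thm:exp} gives a necessary and sufficient condition for any estimator to allow this replacement. Theorem~\ref{thm:clt} then yields their normal limit with a rougher, unknown density and a growing dimension.

Several of our tools come from elsewhere. For independent covariates it is known that an interaction of order $k$ enters a Shapley value with weight $1/k$ \citep{Herren,HuWang}, and \citet{Morales} bounds the resulting truncation error. Estimating only the low-order coefficients of a function goes back to \citet{LMN}. The quantity $\kappa$ is familiar from entropy numbers \citep{Schutt} and from Sobolev approximation in high dimensions \citep{KMU}. Further devices are credited where they are used.

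Section~\ref{sec:pop} introduces the model and two examples. Section~\ref{sec:est} defines the estimators and states the results, and Section~\ref{sec:con} concludes. The paper is theoretical, and all proofs are in the supplementary material.

\section{A Minimax Perspective on Shapley Values}\label{sec:pop}

\subsection{Model Setup and Notation}

Let $n\ge3$, $d\ge2$ and $N=\{1,\ldots,d\}$. We observe independent copies of $(X,Y)$,
\[
Y_i=m(X_i)+\varepsilon_i,\qquad \E(\varepsilon_i|X_i)=0,\qquad i=1,\ldots,n,
\]
where $X$ has an unknown density $f$ on $[0,1]^d$. Put $g=mf$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of Lebesgue $L^2$, so $\E\|\check u-u\|^2$ is the mean integrated squared error (MISE) of an estimator $\check u$. For $s\subseteq N$ write $I_su=\int u(x)\,dx_{-s}$.

Let $\psi_0=1,\psi_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. For $\nu\in\mathbb N_0^d$ put $\psi_\nu(x)=\prod_i\psi_{\nu_i}(x_i)$ and $\theta_\nu(u)=\langle u,\psi_\nu\rangle$. The \emph{order} $|\nu|_0$ is the size of $\supp\nu=\{i:\nu_i\neq0\}$, and $\Pi_k$ is the orthogonal projection onto the orders at most $k$. Note that
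\begin{equation}\label{eq:Is}
I_s\psi_\nu=\I\{\supp\nu\subseteq s\}\,\psi_\nu .
\end{equation}

For $\lambda>0$ and $r=\lceil\lambda\rceil-1$, the H\"older norm of a function $v$ on $[0,1]$ is
\[
\|v\|_{C^\lambda}=\max_{a\le r}\|v^{(a)}\|_\infty+\sup_{t\ne t'}\frac{|v^{(r)}(t)-v^{(r)}(t')|}{|t-t'|^{\lambda-r}}.
\]
For a function of several variables and $2\le q\le\infty$ we set
\[
\|u\|_{\lambda,q}=\max_i\left\{\int\|u(\cdot,x_{-i})\|_{C^\lambda}^q\,dx_{-i}\right\}^{1/q},
\]
with a supremum over $x_{-i}$ if $q=\infty$. The case $q=\infty$ requires smoothness on every coordinate line, and finite $q$ requires it only on average. Finally, define
\[
r_\lambda(D)=n^{-2\lambda/(2\lambda+D)},\qquad
\kappa=\max\left\{k\in N:\ k=1\text{ or }(ed/k)^k\le n\right\}.
\]
The map $k\mapsto(ed/k)^k$ is increasing on $(0,d]$ and at least $e^k$. Hence $\kappa\le\log n$, and
\begin{equation}\label{eq:kappa}
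\kappa=d\ \text{ if }d\le\log n,\qquad \kappa\asymp1+\frac{\log n}{\log(ed/\log n)}\ \text{ if }d>\log n.
\end{equation}
For the second statement, write the root in $(0,d)$ of $k\log(ed/k)=\log n$ as $(\log n)/t$. Then $t=\log(ed/\log n)+\log t$, where $0\le\log t\le t/2$.

\subsection{Population Shapley Curves}

Let $\E_p$ denote expectation over a random set $S\subseteq N$ that contains each index independently with probability $p$. The Shapley value of a family $v=(v_s)_{s\subseteq N}$ is
\begin{equation}\label{eq:owen}
\Sh_j(v)=\sum_{s\subseteq N\setminus j}\frac1d\binom{d-1}{|s|}^{-1}(v_{s\cup j}-v_s)=\int_0^1\E_p\left(v_{S\cup j}-v_{S\setminus j}\right)dp .
\end{equation}
The second form follows from the beta integral \citep{Owen}. As in \citet{MKH}, the Shapley curve $\phi_j$ is $\Sh_j$ applied to the components
\[
m_s(x)=\E(Y|X_s=x_s)=I_sg(x)/I_sf(x).
\]
The full model $m_N=m$ has weight $1/d$. We write
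\[
\phi_j=m/d+\rho_j,
\]
so that $\rho_j$ is obtained from (\ref{eq:owen}) by replacing $m_N$ with zero.

\subsection{Examples}

The following two examples explain the form of the rate, and both are used in the lower bounds.

\subsubsection*{Example 1: Uniform Design}
If $f=1$, then $m_s=I_sm$. By (\ref{eq:Is}) and (\ref{eq:owen}),
\begin{equation}\label{eq:ex1}
\theta_\nu(\phi_j)=\theta_\nu(m)/|\nu|_0\ \text{ if }\nu_j\ne0,\qquad\theta_\nu(\phi_j)=0\ \text{ if }\nu_j=0 .
\end{equation}
Interactions of order well above $\kappa$ are too numerous to be estimated. They may make up all of $m$, but they reach $\phi_j$ with weight at most $1/\kappa$.

\subsubsection*{Example 2: Linear Model with Dependent Covariates}
Let $\chi(t)=2t-1$, $m(x)=\chi(x_j)$ and $f(x)=1+\chi(x_j)u(x_{-j})$ with $|u|\le1/2$. If $j\in s$, then $m_s=\chi(x_j)$. If $j\notin s$, then $I_sf=1$ and $m_s=I_su/3$. Therefore
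\begin{equation}\label{eq:ex2}
\phi_j=\chi(x_j)-\frac13\sum_{\nu:\,\nu_j=0}\frac{\theta_\nu(u)}{|\nu|_0+1}\,\psi_\nu .
\end{equation}
Even when $m$ is known and linear, the Shapley curve contains a density estimation problem in dimension $d-1$.

\section{Estimators and Asymptotics}\label{sec:est}

We estimate the two parts of $\phi_j=m/d+\rho_j$ separately. A series approach gives the minimax rate. Combining it with a local linear estimate of $m$ gives a normal limit.

\subsection{Integration-Based Series Approach}

For $\lambda>0$ and $D\in\{d-1,d\}$ define the index set
\begin{equation}\label{eq:sieve}
\Lambda(\lambda,D)=\{0\}\cup\Big\{\nu:\ 1\le|\nu|_0\le K,\ \ \sum_{i=1}^d\nu_i^\lambda\le2dM^\lambda(d/|\nu|_0)^4\Big\}.
\end{equation}
Low orders, which matter most for the Shapley curve, are resolved most finely. To choose $K$ and $M$, put
\[
A=5+5/\lambda+\log\{2^{1+1/\lambda}e\,\Gamma(1+1/\lambda)\},\qquad M_0=e^{-2A}n^{1/(2\lambda+D)}.
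\]
If $M_0\ge1$, take $M=M_0$ and $K=D$. Otherwise take $M=1$, and let $K$ be the largest $k\in\{1,\ldots,D\}$ with $(ed/k)^{Ak}\le n$, or $K=0$ if there is none.

Let $\beta$ and $\gamma$ be the degrees of smoothness of $m$ and $f$, and let $\alpha=\min(\beta,\gamma)$. With sums over $\nu\in\Lambda(\alpha,d-1)$, set
\[
\widehat f=\sum_\nu\Big\{\frac1n\sum_{i=1}^n\psi_\nu(X_i)\Big\}\psi_\nu,\qquad
\widehat g=\sum_\nu\Big\{\frac1n\sum_{i=1}^nY_i\psi_\nu(X_i)\Big\}\psi_\nu .
\]
All lower-dimensional components come from integrating these two functions. With $L$ as in the assumptions below, put
\begin{equation}\label{eq:comp}
\widehat m_s=\frac{I_s\widehat g}{\max(I_s\widehat f,\,1/L)}\quad\text{truncated to }[-L,L],\qquad s\ne N.
\end{equation}
Let $\widehat\rho_j$ be the Shapley value of this family, with zero in place of the component $s=N$.

For the full model we use the estimator of \citet{FW} on $\mathcal V=\operatorname{span}\{\psi_\nu:\nu\in\Lambda(\beta,d)\}$. Given $x$, put $X_{n+1}=x$, and let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(v(X_i))_{i\le n+1}:v\in\mathcal V\}$. Then
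\[
\widehat m(x)=(1-H_{n+1,n+1})\sum_{i=1}^nH_{n+1,i}Y_i,\qquad\widehat\phi_j=\widehat m/d+\widehat\rho_j .
\]

Fix $\beta,\gamma>0$, $q\in[2,\infty]$ and $L\ge3$. Let $\mathcal P$ be the class of distributions satisfying the following two assumptions.

\begin{assumption}\label{as:f}
$1/L\le f(x)\le L$ for all $x$, and $\|f\|_{\gamma,q}\le L$.
\end{assumption}

\begin{assumption}\label{as:m}
$\E(Y^2|X=x)\le L^2$ for all $x$, and $\|m\|_{\beta,q}\le L$.
\end{assumption}

On the cube and with bounded conditional variance, a distribution that meets the conditions of \citet{MKH} lies in $\mathcal P$ for $\beta=\gamma=2$, every $q$ and some $L$. Below, the constants $C$ and $c$ and those implicit in $\asymp$ depend only on fixed parameters such as $\beta,\gamma,q,L$. \emph{They never depend on $n$ or $d$.}

\begin{proposition}\label{prop:upper}
For all $n$, $d$, $j$ and all $P\in\mathcal P$, we have $\E\|\widehat m-m\|^2\le Cr_\beta(d)$ and
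\[
\E\|\widehat\rho_j-\rho_j\|^2\le C\kappa^{-2}r_\alpha(d-1),\qquad
\sum_{i=1}^d\E\|\widehat\rho_i-\rho_i\|^2\le C\kappa^{-1}r_\alpha(d-1).
\]
\end{proposition}

The proof is in Section~\ref{pf:upper}. Under dependence, formula (\ref{eq:ex1}) fails and $\phi_j$ is nonlinear in $f$. However, a coefficient of $f$ or $g$ of order $k$ affects the random component $m_S$ only with probability $p^k$. The error therefore comes mainly from the range $1-p\lesssim1/\kappa$ of the integral (\ref{eq:owen}).

Our main theorem shows that these bounds cannot be improved. Infima run over all estimators.

\begin{theorem}\label{thm:main}
Let $q<\infty$. For all $n\ge3$, $d\ge2$ and $j\in N$,
\begin{equation}\label{eq:main}
\inf_{\check\phi_j}\sup_{P\in\mathcal P}\E\|\check\phi_j-\phi_j\|^2\asymp\frac1{\kappa^2}\left\{n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\gamma}{2\gamma+d-1}}\right\}.
\end{equation}
If $\gamma\ge\beta(d-1)/d$ or $d\ge\log n$, then also
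\begin{equation}\label{eq:total}
\inf_{\check\phi_1,\ldots,\check\phi_d}\sup_{P\in\mathcal P}\sum_{i=1}^d\E\|\check\phi_i-\phi_i\|^2\asymp\frac1\kappa\,n^{-\frac{2\beta}{2\beta+d}}.
\end{equation}
The estimators $\widehat\phi_j$ attain both rates. For $q=\infty$ the upper bounds hold for all $n$ and $d$, and the lower bounds hold whenever $d\le\log n$ or $d\ge(\log n)^{1+\eta}$, for any fixed $\eta>0$. For every $q\in[2,\infty]$ and all $n$ and $d$,
\begin{equation}\label{eq:reg}
\inf_{\check m}\sup_{P\in\mathcal P}\E\|\check m-m\|^2\asymp n^{-\frac{2\beta}{2\beta+d}}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{pf:main}. Statement (\ref{eq:reg}) is the rate of \citet{Stone} with constants free of the dimension. The usual construction with disjoint product bumps does not give this, since the ratio of the $L^2$ norm of such a bump to its supremum decays exponentially in $d$. We use a random smooth partition of unity instead. When $d$ is much larger than $\kappa$, we use bounded transforms of a Gaussian field of order $4\kappa$.

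\begin{corollary}\label{cor}
Let $q\in[2,\infty]$, $d=d_n$ and $n\to\infty$. The minimax MISE of $m$ tends to zero if and only if $d=o(\log n)$. The minimax MISE of $\phi_j$ tends to zero if and only if $\log d=o(\log n)$, and the same holds for the MISE summed over all $d$ curves.
\end{corollary}

This is not an effect of the curves becoming small. In Example~1 with $m=\chi(x_j)$ we have $\|\phi_j\|^2=1/3$ for every $d$.

\begin{remark}\rm
For $\beta=\gamma=2$, the functions in our lower bounds for $q=\infty$ also have bounded mixed second derivatives. That case of Theorem~\ref{thm:main} therefore holds for the ordinary $C^2$ ball as well. In the remaining window $\log n<d<(\log n)^{1+\eta}$, adding irrelevant uniform covariates to a model of dimension $\max(2,\lfloor\log n\rfloor)$ gives the lower bound $c(\log n)^{-2}$. This is within a factor $C(1+\log\log n)^2$ of (\ref{eq:main}).
\end{remark}

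\begin{remark}\rm
The sets (\ref{eq:sieve}) have at most $n+1$ elements, so each $\widehat m_s(x)$ costs polynomially many arithmetic operations in $n$ and $d$. Evaluating (\ref{eq:owen}) from $n^2$ independent draws of $(p,S)$ adds at most $4L^2/n^2$ to the MISE. The rate (\ref{eq:main}) is thus attained without visiting all $2^d$ subsets.
\end{remark}

\subsection{Local Linear Approach}

Theorem~2 of \citet{MKH} derives normality from the approximation of $d(\check\phi_j-\phi_j)$ by $\check m-m$. The next result says exactly when this approximation can hold at the scale of the optimal regression error.

\begin{theorem}\label{thm:exp}
Let $q\in[2,\infty]$, $d=d_n$ and $n\to\infty$. There are estimators $\check\phi_j$ and $\check m$ with
\begin{equation}\label{eq:exp}
\sup_{P\in\mathcal P}\E\left\|d(\check\phi_j-\phi_j)-(\check m-m)\right\|^2=o\{r_\beta(d)\}
\end{equation}
if and only if
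\begin{equation}\label{eq:cond}
\{\alpha d-\beta(d-1)\}\,\frac{\log n}{d^2}\to+\infty .
\end{equation}
In that case (\ref{eq:exp}) holds for every $\check m$, with $\check\phi_j=\check m/d+\widehat\rho_j$.
\end{theorem}

For fixed $d$, condition (\ref{eq:cond}) reads $\gamma>\beta(d-1)/d$. For $\gamma\ge\beta$ it reads $d=o(\sqrt{\log n})$. The proof is in Section~\ref{pf:exp}.

Now take $\beta=2$, $q=\infty$ and $h=n^{-1/(4+d)}$. Let $\widetilde m(x)$ be the local linear estimator with the box kernel. It is the intercept of the least squares fit of $Y_i$ on $X_i-x$ among the observations with $\|X_i-x\|_\infty\le h/2$, and zero if that fit is not unique. Put $\widetilde\phi_j=\widetilde m/d+\widehat\rho_j$. We also consider a \emph{kernel version}, in which $I_s\widehat g(x)$ in (\ref{eq:comp}) is replaced by
\begin{equation}\label{eq:kernel}
\frac1{nb^{|s|}}\sum_{i=1}^nY_i\,\I\{\|X_{s,i}-x_s\|_\infty\le b/2\},\qquad b=n^{-1/(2\alpha+d-1)},
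\end{equation}
and $I_s\widehat f(x)$ by the same expression with $1$ in place of $Y_i$. The distribution may change with $n$.

\begin{assumption}\label{as:clt}
(i) The function $m$ is twice continuously differentiable, and its second partial derivatives are bounded by $L$. (ii) $\sigma^2(x)=\E(\varepsilon^2|X=x)\ge c$ and $\E(|\varepsilon|^{2+\epsilon}|X=x)\le C$ for a fixed $\epsilon>0$. (iii) $d^2\omega_n\to0$, where $\omega_n$ is the largest oscillation of $f$, of $\sigma^2$ or of a second partial derivative of $m$ over a cube of side $h$.
\end{assumption}

For a fixed distribution, part (iii) only asks for continuity.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{as:f}--\ref{as:clt} and condition (\ref{eq:cond}) hold with $\beta=2$ and $q=\infty$. There are sets $\mathcal X_n\subseteq[h/2,1-h/2]^d$ with Lebesgue measure tending to one such that, for every sequence $x=x_n\in\mathcal X_n$,
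\[
\frac{\sqrt{nh^d}\,\{\widetilde\phi_j(x)-\phi_j(x)\}-B(x)}{\sqrt{V(x)}}\stackrel{\mathcal L}{\to}N(0,1),
\]
where
\[
B(x)=\frac1{24d}\sum_{i=1}^d\frac{\partial^2m(x)}{\partial x_i^2},\qquad V(x)=\frac{\sigma^2(x)}{d^2f(x)}.
\]
If $d^4r_\alpha(d-1)=o\{r_2(d)\}$, then the kernel version has this limit with $\mathcal X_n=[h/2,1-h/2]^d$.
\end{theorem}

The proof is in Section~\ref{pf:clt}. For fixed $d$, the kernel version is asymptotically normal at every interior point as soon as $\gamma>2-2/d$. For $\gamma\ge2$ it allows any dimension with $d^2\log d=o(\log n)$. The bias and variance are those of the component-based estimator of \citet{MKH}, evaluated for the box kernel. In contrast to their Theorem~5, the density is unknown and the lower-dimensional components add no bias. The reason is that the functions we integrate are tuned to dimension $d-1$.

\section{Conclusion}\label{sec:con}

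We have found the minimax risk of Shapley curves jointly in the sample size and the dimension. With a sufficiently smooth design density, it is smaller than the regression risk by a factor of order $\kappa^2$. As a result, Shapley curves remain estimable in dimensions far beyond those in which the regression function is. A rough density adds a term of dimension $d-1$, and the $(d-1)$-dimensional rate also decides whether inference reduces to inference for the full regression.

Some questions remain. For $q=\infty$ the rate is known only up to a squared iterated logarithm in a window just above $d=\log n$. The summed risk is known only up to a factor $d$ when $d<\log n$ and $\gamma<\beta(d-1)/d$. Finally, the density bounds in Assumption~\ref{as:f} do not grow with $d$. They permit dependence of any order, but as $d\to\infty$ they exclude designs such as a stationary Markov chain with fixed correlation.

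\clearpage
\appendix
\centerline{\textbf{SUPPLEMENTAL: APPENDICES}}
\setcounter{equation}{0}
\renewcommand\theequation{S\arabic{equation}}

\section{Proofs}

We use two classical facts about functions on $[0,1]$. The first is Jackson's theorem \citep[Chapter~7]{DL}: for every integer $l\ge1$, some polynomial of degree less than $l$ is uniformly within $Cl^{-\lambda}\|v\|_{C^\lambda}$ of $v$. Applying it on each line in direction $i$ and integrating over $x_{-i}$ gives
\begin{equation}\label{eq:jackson}
\sum_{\nu:\,\nu_i>t}\theta_\nu(u)^2\le Ct^{-2\lambda}\|u\|_{\lambda,2}^2,\qquad t\ge1 .
\end{equation}
The second is the product inequality $\|vw\|_{C^\lambda}\le C(\|v\|_\infty\|w\|_{C^\lambda}+\|w\|_\infty\|v\|_{C^\lambda})$ \citep[Theorem~A.7]{Hormander}. Since $|m|\le L$ and $f\le L$, applying it on each line gives
\begin{equation}\label{eq:product}
\|f\|_{\alpha,q}+\|g\|_{\alpha,q}\le C .
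\end{equation}
Note also that $\|u\|\le\|u\|_{\lambda,2}\le\|u\|_{\lambda,q}\le\|u\|_{\lambda,\infty}$.

\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}

Define the weights $a_k=\max\{1,\kappa/(k+1)\}^4$ for $k\ge0$.

\begin{lemma}\label{lem:sieve}
Let $\Lambda=\Lambda(\lambda,D)$ and $\|u\|_{\lambda,2}\le C$. Then $|\Lambda|\le n+1$ and
\[
\frac1n\sum_{\nu\in\Lambda}a_{|\nu|_0}+\sum_{\nu\notin\Lambda,\ |\nu|_0\le D}a_{|\nu|_0}\theta_\nu(u)^2\le Cr_\lambda(D).
\]
\end{lemma}

\begin{proof}
For $1\le k\le d$ we have $a_k\le(d/k)^4$. Since $M\ge M_0$, we have $M^{-2\lambda}\le e^{4A\lambda}r_\lambda(D)$. In particular, $r_\lambda(D)\ge c$ when $M_0<1$.

\emph{Retained indices.} Fix a support of size $k\ge1$ and put $R=2M^\lambda(d/k)^5$. The constraint in (\ref{eq:sieve}) is $\sum_i\nu_i^\lambda\le kR$. The number of its solutions with this support is at most
\[
e^k\Big(\sum_{l\ge1}e^{-l^\lambda/R}\Big)^k\le\left\{e\,\Gamma(1+1/\lambda)R^{1/\lambda}\right\}^k .
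\]
There are at most $(ed/k)^k$ supports. By the choice of $A$, and because $ed/k\ge e$,
\[
\sum_{\nu\in\Lambda\setminus\{0\}}(d/|\nu|_0)^4\le\sum_{k=1}^K2^{-k}M^k(ed/k)^{Ak}.
\]
If $M_0\ge1$, the right side is at most $M^De^{Ad}\le nr_\lambda(D)$, since $d\le2D$. If $M_0<1$, it is at most $n\le Cnr_\lambda(D)$. In both cases $|\Lambda|\le n+1$. The index $\nu=0$ contributes $\kappa^4\le(\log n)^4\le Cn^{1/(2\lambda+1)}\le Cnr_\lambda(D)$.

\emph{Omitted indices of order $k\le K$.} The entries $\nu_i\le M$ contribute at most $dM^\lambda$ to $\sum_i\nu_i^\lambda$. An omitted index therefore satisfies
\[
(d/k)^4\le\frac1d\sum_{i=1}^d(\nu_i/M)^\lambda\,\I\{\nu_i>M\}.
\]
Multiply by $\theta_\nu(u)^2$, sum over $\nu$, and split according to $2^lM<\nu_i\le2^{l+1}M$. By (\ref{eq:jackson}), these indices contribute at most
\[
C\sum_{l\ge0}2^{(l+1)\lambda}(2^lM)^{-2\lambda}\le CM^{-2\lambda}\le Cr_\lambda(D).
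\]

\emph{Orders $K<k\le D$.} These occur only if $M_0<1$ and $K<D$. Put $t=\kappa/(K+1)$. If $t>1$, then $\kappa\ge2$, and the definitions of $\kappa$ and $K$ give
\[
\kappa\log(ed/\kappa)\le\log n<A(K+1)\{\log(ed/\kappa)+\log t\}.
\]
As $\log(ed/\kappa)\ge1$, this yields $t<A(1+\log t)\le2A\sqrt t$. So $t\le4A^2$ in all cases, and $a_k\le C$ for $k>K$. These orders contribute at most $C\|u\|^2\le Cr_\lambda(D)$.
\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:upper}.}
\emph{The full model.} We recall the leave-one-out argument of \citet{FW}; see also \citet{MVZ}. Add an independent observation $(X_{n+1},Y_{n+1})$, and let $R_i=Y_i-\sum_lH_{il}Y_l$ be the least squares residuals for all $n+1$ points. The prediction at $X_i$ from the other $n$ points is $\widehat Y_i=(1-H_{ii})\{(1-H_{ii})Y_i-R_i\}$. Since $0\le H_{ii}\le1$, convexity gives
\[
(Y_i-\widehat Y_i)^2=\{(1-H_{ii})R_i+H_{ii}(2-H_{ii})Y_i\}^2\le R_i^2+4H_{ii}Y_i^2 .
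\]
We have $\sum_iR_i^2\le\sum_i\{Y_i-v(X_i)\}^2$ for each $v\in\mathcal V$, and $\sum_iH_{ii}\le\dim\mathcal V$. The matrix $H$ depends only on the covariates. Average over $i$, use exchangeability and subtract $\E\varepsilon^2$ to get
\[
\E\int(\widehat m-m)^2f\le\inf_{v\in\mathcal V}\int(v-m)^2f+\frac{4L^2\dim\mathcal V}{n+1}.
\]
The bounds on $f$ and Lemma~\ref{lem:sieve} with $(\lambda,D)=(\beta,d)$ now give $\E\|\widehat m-m\|^2\le Cr_\beta(d)$.

\emph{A random component.} Put $\Delta_s=\widehat m_s-m_s$ for $s\ne N$, and $\Delta_N=0$. With $\bar f_s=\max(I_s\widehat f,1/L)$,
\[
\frac{I_s\widehat g}{\bar f_s}-m_s=\frac{(I_s\widehat g-I_sg)-m_s(\bar f_s-I_sf)}{\bar f_s}.
\]
Since $I_sf\ge1/L$ and $|m_s|\le L$, it follows that
\begin{equation}\label{eq:ratio}
|\Delta_s|\le L\,|I_s\widehat g-I_sg|+L^2\,|I_s\widehat f-I_sf| .
\end{equation}
The estimated coefficients are unbiased and have variance at most $L^3/n$. Set $v_\nu=1/n$ for $\nu\in\Lambda(\alpha,d-1)$, and $v_\nu=\theta_\nu(f)^2+\theta_\nu(g)^2$ otherwise. By (\ref{eq:Is}) and Parseval's identity, for every $s\subseteq N$,
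\[
\E\|\Delta_s\|^2\le C\sum_{|\nu|_0\le d-1}\I\{\supp\nu\subseteq s\}\,v_\nu .
\]
Let $S'$ be any of $S\cup j$, $S$ and $S\setminus j$, and put $t=1-p$. If $|\nu|_0=k$, the probability that $\supp\nu\subseteq S'$ is at most
\[
p^{\max(k-1,0)}\le e^2e^{-(k+1)t}\le C\{1+(k+1)t\}^{-4}\le Ca_k(1+\kappa t)^{-4}.
\]
The last step uses $1+\kappa t\le a_k^{1/4}\{1+(k+1)t\}$. Lemma~\ref{lem:sieve} and (\ref{eq:product}) therefore give
\begin{equation}\label{eq:key}
\E_p\E\|\Delta_{S'}\|^2\le C\,r_\alpha(d-1)\,\{1+\kappa(1-p)\}^{-4}.
\end{equation}

\emph{One curve.} We have $\widehat\rho_j-\rho_j=\Sh_j(\Delta)$. By (\ref{eq:owen}), (\ref{eq:key}) and the inequalities of Minkowski and Jensen,
\[
\left(\E\|\widehat\rho_j-\rho_j\|^2\right)^{1/2}\le C\sqrt{r_\alpha(d-1)}\int_0^1\frac{dt}{(1+\kappa t)^2}\le\frac{C\sqrt{r_\alpha(d-1)}}\kappa .
\]

\emph{All curves.} We use a mean square form of an argument in \citet[equation~(13)]{KS}. The variables $\xi_i=(\I\{i\in S\}-p)/\sqrt{p(1-p)}$ are orthonormal under $\E_p$, and $\E_p(\xi_i\Delta_S)=\sqrt{p(1-p)}\,\E_p(\Delta_{S\cup i}-\Delta_{S\setminus i})$. Bessel's inequality gives, at each $x$,
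\[
\sum_{i=1}^d\left\{\E_p(\Delta_{S\cup i}-\Delta_{S\setminus i})\right\}^2\le\frac{\E_p\Delta_S^2}{p(1-p)} .
\]
By Minkowski's inequality and (\ref{eq:key}),
\[
\Big(\sum_{i=1}^d\E\|\widehat\rho_i-\rho_i\|^2\Big)^{1/2}\le C\sqrt{r_\alpha(d-1)}\int_0^1\frac{dt}{(1+\kappa t)^2\sqrt{t(1-t)}} .
\]
The integral over $[0,1/2]$ is at most $C\kappa^{-1/2}$, and the integral over $[1/2,1]$ is at most $C\kappa^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first prove lower bounds for an abstract experiment. Fix a small $c_0\in(0,1/2]$. Let $\mathcal U(\lambda,q)$ be the set of infinitely differentiable $u$ on $[0,1]^D$ with $\|u\|_\infty\le c_0$ and $\|u\|_{\lambda,q}\le c_0$. In the next three lemmas the data have a law $Q_u$ whose Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\operatorname{KL}(Q_u,Q_0)\le n\|u\|_\infty^2 .
\end{equation}
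The first lemma is a change of measure in the manner of \citet{RZ}.

\begin{lemma}\label{lem:dv}
Let $\Pi$ be an orthogonal projection in $L^2$, and let $\delta,c_1,J>0$. Let $(u,G)$ be a pair of random functions such that $\|u\|_\infty\le\delta$, $\Pi G=G$, and
\[
\E\|G\|^2\le1,\qquad\E\langle u,G\rangle\ge c_1\delta,\qquad\E e^{\langle v,G\rangle}\le e^{\|v\|^2/(2J)}\ \text{ for every fixed }v\in L^2 .
\]
Given $(u,G)$, draw the data from $Q_u$. If $8n\delta^2\le c_1^2J$, then every estimator satisfies $\E\|\Pi(\check u-u)\|^2\ge c_1^2\delta^2/4$.
\end{lemma}

\begin{proof}
Projecting $\Pi\check u$ onto the $L^2$ ball of radius $\delta$ does not increase the loss, so assume $\|\check u\|\le\delta$. Let $P_1$ be the joint law of $(u,G)$ and the data. Let $P_0$ be the law under which the data are instead drawn independently from $Q_0$. Then $\operatorname{KL}(P_1,P_0)\le n\delta^2$. Apply the Donsker--Varadhan inequality $\E_{P_1}F\le\operatorname{KL}(P_1,P_0)+\log\E_{P_0}e^F$ to $F=t\langle\check u,G\rangle$ with $t=\sqrt{2nJ}$. It gives
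\[
\E\langle\check u,G\rangle\le\frac{n\delta^2}t+\frac{t\delta^2}{2J}=\delta^2\sqrt{2n/J}\le c_1\delta/2 .
\]
Hence $\E\langle\Pi(u-\check u),G\rangle\ge c_1\delta/2$, and the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

We will twice use the following consequence of the quotient rule. Suppose $W>0$ and, for all multi-indices $a$, including $a=0$,
\begin{equation}\label{eq:quot}
|\partial^aU|+|\partial^aW|\le C_{|a|}M^{|a|}W,\qquad\text{where }M\ge1 .
\end{equation}
Then $|\partial^a(U/W)|\le C'_{|a|}M^{|a|}$, with constants free of the dimension. Interpolating between the orders $\lceil\lambda\rceil-1$ and $\lceil\lambda\rceil$ gives $\|U/W\|_{\lambda,\infty}\le CM^\lambda$.

The next construction smooths the partition by exponential clocks of \citet{BNS}. The idea of obtaining partitions of unity from random partitions appears in \citet{LN}.

\begin{lemma}\label{lem:low}
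For all $D\ge1$ and every $B\subseteq[0,1]^D$ of measure at least $1/4$,
\[
\inf_{\check u}\sup_{u\in\mathcal U(\lambda,\infty)}\E\int_B(\check u-u)^2\ge c\,r_\lambda(D),
\]
where $c$ depends only on $\lambda$ and $c_0$.
\end{lemma}

\begin{proof}
\emph{The prior.} Let $M\ge1$ be an integer and $b(t)=\exp(-\sqrt{1+t^2})$. For $z\in\{1,\ldots,M\}^D$ put $b_z(x)=\prod_ib(Mx_i-z_i)$. Take standard exponential variables $\xi_z$ and uniform signs $\sigma_z$, all independent, and define
\[
W=\sum_z(b_z/\xi_z)^2,\qquad w_z=(b_z/\xi_z)^2/W,\qquad u=\delta\sum_z\sigma_zw_z .
\]
Clearly $\|u\|_\infty\le\delta$. All derivatives of $\sqrt{1+t^2}$ of positive order are bounded, so $|\partial^ab_z^2|\le C_{|a|}M^{|a|}b_z^2$. Thus (\ref{eq:quot}) holds with $U=\sum_z\sigma_z(b_z/\xi_z)^2$, and $\|u\|_{\lambda,\infty}\le C\delta M^\lambda$ for every realization.

\emph{One weight dominates.} Fix $x$, and put $p_z=b_z(x)/\sum_{z'}b_{z'}(x)$ and $T_z=\xi_z/p_z$. Then $w_z(x)=T_z^{-2}/\sum_{z'}T_{z'}^{-2}$. The $T_z$ are independent exponential variables with rates $p_z$. So $\min_zT_z$ is standard exponential, and the minimizer $z^*(x)$ has law $(p_z)$.

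This law is a product of one-dimensional laws. Each has normalizing sum at least $b(1)$, because $Mx_i$ is within distance one of $\{1,\ldots,M\}$. Hence
\[
\E|Mx_i-z_i^*(x)|\le\sup_{t\in\mathbb R}\sum_{l\in\mathbb Z}|t-l|\,b(t-l)/b(1)\le C_0
\]
for an absolute constant $C_0\ge1$. The density of $T_z$ is at most $p_z$, so $\E\sum_zT_z^{-2}\I\{T_z\ge1\}\le1$. By Markov's inequality, the events
\[
1\le\min_zT_z\le2,\qquad\sum_zT_z^{-2}\I\{T_z\ge1\}\le20,\qquad\|Mx-z^*(x)\|_1\le20C_0D
\]
hold together with probability at least $e^{-1}-e^{-2}-1/10>1/8$. When they do, $w_{z^*(x)}(x)\ge1/80$.

\emph{The test function.} Breaking ties in a fixed order, define the disjoint sets
\[
B_z=\{x\in B:\ z^*(x)=z,\ \|Mx-z\|_1\le20C_0D\},
\]
and put $G=\sum_z\sigma_z\I_{B_z}$. Then $\|G\|\le1$, and by the previous step
\[
\E\langle u,G\rangle=\delta\,\E\sum_z\int_{B_z}w_z\ge\frac\delta{4\cdot8\cdot80}=:c_1\delta .
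\]
Each $B_z$ lies in an $\ell_1$ ball of radius $20C_0D/M$. With $C_1=40eC_0$, its measure is therefore at most
\[
(40C_0D/M)^D/D!\le(C_1/M)^D=:1/J .
\]
It follows that $\sum_z\langle v,\I_{B_z}\rangle^2\le\|v\|^2/J$. Averaging over the signs, with $\cosh t\le e^{t^2/2}$, gives $\E e^{\langle v,G\rangle}\le e^{\|v\|^2/(2J)}$.

\emph{Choice of parameters.} Take $M=\lceil C_1n^{1/(2\lambda+D)}\rceil$ and $\delta=c_2\sqrt{r_\lambda(D)}$. Then $J\ge nr_\lambda(D)$ and $\delta M^\lambda\le c_2(2C_1)^\lambda$. For $c_2$ small enough, $u\in\mathcal U(\lambda,\infty)$ and $8n\delta^2\le c_1^2J$. Apply Lemma~\ref{lem:dv} with $\Pi v=v\I_B$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $1\le k<D$ and $\binom Dk\ge n$. Suppose that $q<\infty$, or that $q=\infty$ and $D(k/D)^\ell\le8^\ell$ for an integer $\ell\ge1$. Then
\[
\inf_{\check u}\sup_{u\in\mathcal U(\lambda,q)}\E\|\Pi_k(\check u-u)\|^2\ge c,
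\]
where $c$ depends only on $\lambda$, on $c_0$, and on $q$ or $\ell$.
\end{lemma}

\begin{proof}
Put $J=\binom Dk\ge\max(n,D)$. For the $k$-subsets $T$ of $\{1,\ldots,D\}$, let $\zeta_T$ be independent complex variables whose real and imaginary parts are independent standard normals. For $F\subseteq\{1,\ldots,D\}$ define
\[
Z_F(x)=J^{-1/2}\sum_{T\supseteq F}\zeta_T\exp\Big(2\pi\mathrm i\sum_{l\in T}x_l\Big),\qquad G=\operatorname{Re}Z_\emptyset .
\]
Then $\partial_iZ_F=2\pi\mathrm i\,Z_{F\cup i}$, $\Pi_kG=G$, and $G(x)$ is standard normal for each $x$. The sines and cosines in $G$ are orthogonal, so $\langle v,G\rangle$ is centered normal with variance at most $\|v\|^2/J$.

We now construct $u$ with $\|u\|_\infty\le\delta$, $\|u\|_{\lambda,q}\le C\delta$ and $\E\langle u,G\rangle\ge c_1\delta$. Since $J\ge n$, Lemma~\ref{lem:dv} with a small constant $\delta$ then proves the claim.

\emph{The case $q<\infty$.} Write $Z_i=Z_{\{i\}}$. For $a\ge1$ we have $|\partial_i^aG|\le(2\pi)^a|Z_i|$, and $|Z_i|$ does not depend on $x_i$. With $p=q\lceil\lambda\rceil\ge2$, the chain rule gives
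\[
\|\sin G\|_{\lambda,q}\le C\left(1+\max_i\|Z_i\|_{L^p}\right)^{\lceil\lambda\rceil}.
\]
Gaussian moment bounds give $\E\|Z_i\|_{L^p}\le C_p$. In terms of the Euclidean norm of $\zeta$, we have $\|Z_i\|\le J^{-1/2}|\zeta|$ and $\|Z_i\|_\infty\le|\zeta|$. So the seminorm $\zeta\mapsto\|Z_i\|_{L^p}$ is Lipschitz with constant $J^{-1/p}\le D^{-1/p}$.

A $1$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Hence the event $\Omega=\{\max_i\|Z_i\|_{L^p}\le C_p+t\}$ fails with probability at most $D\exp(-t^2D^{2/p}/2)$. For a suitable $t=t(p)$ this is at most $1/16$ for all $D$. Put $u=\delta\,\I_\Omega\sin G$. Since $\E\{G(x)\sin G(x)\}=e^{-1/2}$,
\[
\E\langle u,G\rangle\ge\delta\left\{e^{-1/2}-\E(\|G\|\I_{\Omega^c})\right\}\ge\delta(e^{-1/2}-1/4)\ge\delta/3 .
\]

\emph{The case $q=\infty$.} Put $W=1+\sum_F|Z_F|^{2\ell}$ and $u=\delta G/W$. Every $|Z_F|$ is at most $W$. So $\|u\|_\infty\le\delta$ and $|\partial^aG|\le(2\pi)^{|a|}W$. The product rule, applied to $Z_F^\ell\overline Z_F^{\,\ell}$, gives
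\[
\left|\partial^a|Z_F|^{2\ell}\right|\le(4\pi\ell)^{|a|}\sum_{F'\subseteq\supp a}|Z_{F\cup F'}|^{2\ell}.
\]
On summing over $F$, each set arises as $F\cup F'$ at most $4^{|a|}$ times. Thus (\ref{eq:quot}) holds with $U=G$ and $M=1$, and $\|u\|_{\lambda,\infty}\le C\delta$.

The fraction of $k$-subsets containing $F$ is at most $(k/D)^{|F|}$. So $|Z_F(x)|^2$ is zero or exponential with mean at most $2(k/D)^{|F|}$, and
\[
\E W(x)\le1+2^\ell\ell!\,\{1+(k/D)^\ell\}^D\le1+2^\ell\ell!\exp(8^\ell).
\]
By the Cauchy--Schwarz inequality, $\E\{G(x)^2/W(x)\}\ge\{\E|G(x)|\}^2/\E W(x)\ge c_1$. Integrating over $x$ gives $\E\langle u,G\rangle\ge c_1\delta$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:main}.}
\emph{Upper bounds.} We have $\kappa\le d$ and $r_\alpha(d-1)\le r_\beta(d)+r_\gamma(d-1)$. For every $q$, Proposition~\ref{prop:upper} therefore gives
\begin{equation}\label{eq:upper}
\E\|\widehat\phi_j-\phi_j\|^2\le C\,\frac{r_\beta(d)+r_\gamma(d-1)}{\kappa^2},\qquad
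\sum_i\E\|\widehat\phi_i-\phi_i\|^2\le C\,\frac{r_\beta(d)+r_\gamma(d-1)}{\kappa}.
\end{equation}
If $\gamma\ge\beta(d-1)/d$, then $r_\gamma(d-1)\le r_\beta(d)$. If $d\ge\log n$, then $r_\beta(d)\ge e^{-2\beta}$. Together with the bound for $\widehat m$, this proves all upper bounds.

\emph{A reduction.} In all submodels below, $\varepsilon$ is standard normal and independent of $X$, and $|m|\le1$. Suppose $f=1$ and $\int m\,dx_j=0$, so that $\theta_\nu(m)=0$ whenever $\nu_j=0$. From estimators of the curves, define $\check m_1$ and $\check m_2$ by
\[
\theta_\nu(\check m_1)=\I\{\nu_j\ne0\}\,|\nu|_0\,\theta_\nu(\check\phi_j),\qquad
\theta_\nu(\check m_2)=\I\{\nu_j\ne0\}\sum_{i\in\supp\nu}\theta_\nu(\check\phi_i).
\]
By (\ref{eq:ex1}) and the Cauchy--Schwarz inequality, for every $k\le d$,
\begin{equation}\label{eq:reduce}
\|\Pi_k(\check m_1-m)\|^2\le k^2\|\check\phi_j-\phi_j\|^2,\qquad
\|\Pi_k(\check m_2-m)\|^2\le k\sum_i\|\check\phi_i-\phi_i\|^2 .
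\end{equation}

\emph{The regression term.} Fix a smooth $\vartheta:[0,1]\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1/2,1]$. Let $\bar x$ be $x$ with $x_j$ replaced by $1-x_j$. For $D=d$ and $u\in\mathcal U(\beta,\infty)$ take
\[
f=1,\qquad m(x)=\vartheta(x_j)u(x)-\vartheta(1-x_j)u(\bar x).
\]
For small $c_0$ this submodel lies in $\mathcal P$. Its divergence from $u=0$ is $n\|m\|^2/2$, so (\ref{eq:KL}) holds. Moreover $\int m\,dx_j=0$, and $m=u$ on $B=\{x_j\le1/4\}$. Lemma~\ref{lem:low} gives the lower bound in (\ref{eq:reg}). By (\ref{eq:reduce}) with $k=d$, it also gives
\begin{equation}\label{eq:lowA}
\sup_{\mathcal P}\E\|\check\phi_j-\phi_j\|^2\ge cd^{-2}r_\beta(d),\qquad\sup_{\mathcal P}\sum_i\E\|\check\phi_i-\phi_i\|^2\ge cd^{-1}r_\beta(d).
\end{equation}

\emph{The density term.} Take Example~2 with $D=d-1$ and $u\in\mathcal U(\gamma,\infty)$. Then $\|m\|_{\beta,\infty}\le3$, $1/2\le f\le3/2$ and $\|f\|_{\gamma,\infty}\le1+3c_0$, so the submodel lies in $\mathcal P$. Only the law of $X$ depends on $u$. The divergence is thus at most $n\|f-1\|^2$, and (\ref{eq:KL}) holds. Define $\check u$ by $\theta_\nu(\check u)=-3(|\nu|_0+1)\theta_\nu(\check\phi_j)$ for $\nu_j=0$. By (\ref{eq:ex2}), $\|\check u-u\|\le3d\|\check\phi_j-\phi_j\|$. Lemma~\ref{lem:low} with $B=[0,1]^{d-1}$ gives
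\begin{equation}\label{eq:lowC}
\sup_{\mathcal P}\E\|\check\phi_j-\phi_j\|^2\ge cd^{-2}r_\gamma(d-1).
\end{equation}
The bounds (\ref{eq:lowA}) and (\ref{eq:lowC}) hold for all $n$, $d$ and $q$. They prove the theorem when $d\le100\kappa$.

\emph{High dimensions.} Let $d>100\kappa$, $D=d-1$ and $k=4\kappa$. Since $100>32e$, and by the maximality of $\kappa$,
\[
\binom Dk\ge\Big(\frac d{8\kappa}\Big)^{4\kappa}\ge\Big(\frac{ed}{2\kappa}\Big)^{2\kappa}>n .
\]
Consider $q=\infty$. As $\kappa\ne d$, we have $d>\log n$, so the hypothesis gives $d\ge(\log n)^{1+\eta}\ge\kappa^{1+\eta}$. Then $k/D\le8d^{-\eta/(1+\eta)}$, and $D(k/D)^\ell\le8^\ell$ for $\ell=\lceil1+1/\eta\rceil$. So Lemma~\ref{lem:high} applies in all cases of the theorem.

For $u\in\mathcal U(\beta,q)$ take $f=1$ and $m(x)=\chi(x_j)u(x_{-j})$. This submodel lies in $\mathcal P$, satisfies (\ref{eq:KL}), and has $\int m\,dx_j=0$. For any $\check m$, the estimator $\check u=3\int\chi(x_j)\check m\,dx_j$ satisfies
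\[
\|\Pi_k(\check u-u)\|^2\le3\|\Pi_{k+1}(\check m-m)\|^2,
\]
because $\psi_1=\sqrt3\chi$. Lemma~\ref{lem:high} and (\ref{eq:reduce}) give the lower bounds $c(k+1)^{-2}$ for one curve and $c(k+1)^{-1}$ for the sum. Since $k+1\le5\kappa$ and both $r_\beta(d)$ and $r_\gamma(d-1)$ are at most one, (\ref{eq:main}) and (\ref{eq:total}) follow.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The claim for $m$ follows from (\ref{eq:reg}), since $r_\beta(d)\to0$ exactly when $d=o(\log n)$.

Suppose $\log d=o(\log n)$. Along a subsequence on which $d$ is bounded, $r_\beta(d)+r_\gamma(d-1)\to0$. Along one on which $d\to\infty$, (\ref{eq:kappa}) gives $\kappa\to\infty$. In both cases the bounds (\ref{eq:upper}) tend to zero.

Conversely, suppose $\log d/\log n$ stays away from zero along a subsequence. There $\kappa$ is bounded, and eventually $d\ge(\log n)^2$ and $r_\beta(d)\ge e^{-2\beta}$. By Theorem~\ref{thm:main} with $\eta=1$, the risk for one curve, and hence the summed risk, stays away from zero.
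\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{pf:exp}

\begin{proof}
With $\check\rho_j=\check\phi_j-\check m/d$, the left side of (\ref{eq:exp}) equals $d^2\sup_{\mathcal P}\E\|\check\rho_j-\rho_j\|^2$. Further,
\[
\log\frac{r_\beta(d)}{r_\alpha(d-1)}=\frac{2\{\alpha d-\beta(d-1)\}\log n}{(2\alpha+d-1)(2\beta+d)},
\]
so (\ref{eq:cond}) is equivalent to $r_\alpha(d-1)=o\{r_\beta(d)\}$.

Assume (\ref{eq:cond}). Since $\alpha d-\beta(d-1)\le\beta$, we have $d^2=o(\log n)$, and so $\kappa=d$ for large $n$. Proposition~\ref{prop:upper} then gives (\ref{eq:exp}) for $\check\rho_j=\widehat\rho_j$.

For the converse it suffices to show that every estimator satisfies
\[
d^2\sup_{\mathcal P}\E\|\check\rho_j-\rho_j\|^2\ge c\max\{r_\gamma(d-1),r_\beta(d-1)\}=c\,r_\alpha(d-1).
\]
In the submodel behind (\ref{eq:lowC}) the function $m$ is known. So that bound applies to $\rho_j$ and gives the first term. For the second, take $f=1$, standard normal errors, and $m(x)=u(x_{-j})$ with $u\in\mathcal U(\beta,\infty)$. By (\ref{eq:ex1}), $\phi_j=0$, and hence $\rho_j=-u/d$. Now apply Lemma~\ref{lem:low} with $D=d-1$.
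\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{pf:clt}

\begin{proof}
We have $nh^d=h^{-4}$ and $r_2(d)=h^4$. As above, (\ref{eq:cond}) implies $d^2=o(\log n)$. Hence $d^ah\to0$ for every fixed $a$.

\emph{The full model.} Let $x=x_n\in[h/2,1-h/2]^d$ and $\mathcal C=[-1/2,1/2]^d$. The coordinates of $z(u)=(1,\sqrt{12}\,u^\top)^\top\I\{u\in\mathcal C\}$ are orthonormal in $L^2(\mathcal C)$, and $|z|^2\le1+3d$. Put $U_i=(X_i-x)/h$ and $R(u)=m(x+hu)-m(x)-h\nabla m(x)^\top u$. On $\mathcal C$, Taylor's theorem gives
\[
|R(u)|\le Cd^2h^2,\qquad h^{-2}R(u)=\tfrac12u^\top\nabla^2m(x)u+O(d^2\omega_n).
\]
Define
\[
\Sigma=h^4\sum_{i=1}^nz(U_i)z(U_i)^\top,\qquad W=h^2\sum_{i=1}^nz(U_i)\{\varepsilon_i+R(U_i)\}.
\]
Whenever $\Sigma$ is invertible, $h^{-2}\{\widetilde m(x)-m(x)\}$ is the first coordinate of $\Sigma^{-1}W$.

The matrix $\E\Sigma=\int_{\mathcal C}zz^\top f(x+hu)\,du$ is within $\omega_n$ of $f(x)\operatorname{Id}$ in operator norm. The expected squared Frobenius norm of $\Sigma-\E\Sigma$ is at most $Lh^4(1+3d)^2$. So $\Sigma$ is invertible with probability tending to one, and $\Sigma^{-1}=\operatorname{Id}/f(x)+O_p(\omega_n+dh^2)$ in operator norm.

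Next, $\E W=h^{-2}\int_{\mathcal C}z(u)R(u)f(x+hu)\,du$ has norm $O(d^2)$ by Bessel's inequality, and $\E|W-\E W|^2=O(d)$. Thus $|W|=O_p(d^2)$ and
\[
h^{-2}\{\widetilde m(x)-m(x)\}=W_1/f(x)+o_p(1).
\]
The part of $W_1$ involving $R$ has mean $f(x)\operatorname{tr}\nabla^2m(x)/24+O(d^2\omega_n)$ and variance $O(d^4h^4)$. The part involving the errors is a centered sum with variance $\sigma^2(x)f(x)+O(\omega_n)$. The absolute moments of order $2+\epsilon$ of its terms sum to $O(h^{2\epsilon})$. By Lyapunov's theorem,
\begin{equation}\label{eq:ll}
\frac{h^{-2}\{\widetilde m(x)-m(x)\}-dB(x)}{d\sqrt{V(x)}}\stackrel{\mathcal L}{\to}N(0,1).
\end{equation}
Now $d(\widetilde\phi_j-\phi_j)=(\widetilde m-m)+d(\widehat\rho_j-\rho_j)$, and $d^2V(x)\ge c$. In view of (\ref{eq:ll}), it remains to show that
\[
e_n(x)=d^2h^{-4}\,\E\{\widehat\rho_j(x)-\rho_j(x)\}^2\to0\quad\text{uniformly on }\mathcal X_n .
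\]

\emph{The series version.} By Theorem~\ref{thm:exp}, $\bar e_n=\int e_n(x)\,dx\to0$. Let $\mathcal X_n$ consist of the $x\in[h/2,1-h/2]^d$ with $e_n(x)\le\sqrt{\bar e_n}$. By Markov's inequality, its measure is at least $1-dh-\sqrt{\bar e_n}$, which tends to one.

\emph{The kernel version.} Since $\alpha\le2$, we have $b\le h$. Let $x\in[h/2,1-h/2]^d$ and $s\ne N$. The variance of (\ref{eq:kernel}) is at most $L^3/(nb^{d-1})=L^3r_\alpha(d-1)$. Its mean is the average of $I_sg$ over the cube of side $b$ centered at $x_s$.

By (\ref{eq:product}), $I_sg$ has $C^\alpha$ norm at most $C$ on every coordinate line. Take the average one coordinate at a time. The window is symmetric and $\alpha\le2$, so each step changes the value by at most $Cb^\alpha$. The squared bias is therefore at most $Cd^2b^{2\alpha}=Cd^2r_\alpha(d-1)$. The same bounds hold for $f$.

Inequality (\ref{eq:ratio}) applies to the kernel estimates as well, so $\E\Delta_s(x)^2\le Cd^2r_\alpha(d-1)$ for every $s$. The absolute values of the weights in (\ref{eq:owen}) sum to two. Hence $e_n(x)\le Cd^4r_\alpha(d-1)/r_2(d)\to0$.
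\end{proof}

\end{document}
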